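\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Cost Fluctuations and Optimality in Law for Ergodic Linear-Quadratic Control Problems with Random Periodic Coefficients}
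\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the law of the accumulated cost in ergodic linear-quadratic control with bounded random periodic coefficients that are independent over periods. The system is stabilizable, the running cost is uniformly convex, and the control may enter the diffusion. The degenerate case of bounded fluctuations is excluded. The maximum of the random periodic optimal state over one period determines a scale $s_T$, which has order $\sqrt T$ exactly when this maximum has a finite fourth moment. We prove that under the Riccati feedback the cost on $[0,T]$ deviates from $T$ times the ergodic value by order $s_T$. Under every adapted control it exceeds this benchmark by a multiple of $\ell s_{T/\ell}$ with probability at least $e^{-\ell}$, when $\ell$ and $T/\ell$ are large. If the drift is fully actuated, a nonlinear control attains this bound up to a constant. Finally, for systems stabilizable in fourth mean, the Riccati feedback is asymptotically optimal in law if and only if its cost is asymptotically normal. When it is not, no control is asymptotically optimal in law. Both cases occur for scalar systems with constant coefficients.
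\end{abstract}

\section{Introduction}

Ergodic linear-quadratic (LQ) control provides a number $V$, the least expected cost per unit time, and a feedback law that achieves it. A plant or a portfolio, however, is run along a single sample path. With running cost $F$, the amount paid by time $T$ differs from $VT$ by the \emph{excess cost}
\begin{equation}\label{excess}
\cR_T=\int_0^TF(t,X_t,u_t)\,\d t-VT .
\end{equation}
Two questions follow. How small can $\cR_T$ be made with a prescribed probability? And is the feedback that minimizes the mean also the best one for the distribution of the cost?

The theory of the mean is well developed. It begins with Wonham \cite{wo} for deterministic coefficients. For random coefficients, Bismut \cite{bi} posed the stochastic Riccati equation and Tang \cite{ta,ta2} solved it. Guatteri and Masiero \cite{gm} treated the ergodic problem with stationary coefficients. Wu and Zhang \cite{wz} treated random periodic coefficients with uncontrolled diffusion, and expressed the ergodic cost through a random periodic solution of the state equation. They asked what role this solution plays and whether it gives optimal controls any special features. Lin and Touzi \cite{lt} have since handled general random coefficients and controlled diffusion under uniform stabilizability. All these works optimize an expectation.

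The two questions above have classical answers for deterministic coefficients and additive Gaussian noise. The excess cost of the Riccati feedback is asymptotically normal on the scale $\sqrt T$, and no competitor improves its limit law. This kind of comparison goes back to Mandl \cite{ma1,ma2}. Presman \cite{pr} and Belkina, Kabanov and Presman \cite{bkp} proved stronger pathwise statements; see also \cite{ddt} for nonlinear systems and \cite{ftm} for discrete time. With random coefficients or multiplicative noise, the optimal state sampled once per period solves a random affine recursion. It can therefore have a power tail, as shown by Kesten \cite{ke} and Goldie \cite{go}. Such tails in linear feedback loops are discussed in \cite{sb,ch}. To our knowledge, the two questions have not been answered in this regime, even for constant coefficients.

We work in the model of \cite{wz}, with the control also allowed in the diffusion. Thus the coefficients are bounded, random periodic and independent over periods, the cost is uniformly convex, and the system is stabilizable. Let $X^*$ be the random periodic optimal state and $\tau$ the period. We exclude the degenerate case in which the excess cost along $X^*$ is bounded. Define $s_T$ by
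\[
Z=\sup_{0\le t\le\tau}(1+|X_t^*|^2),\qquad \frac T\tau\,\E\min(1,Z/s_T)^2=1 .
\]
The main results are as follows.
\begin{itemize}
\item The excess cost of the Riccati feedback has exact order $s_T$. For large $\ell$ and $T/\ell$, \emph{every} adapted control satisfies $\PP(\cR_T\ge c\,\ell s_{T/\ell})>e^{-\ell}$. In particular, an excess of order $\sqrt T$ is attainable if and only if $\E Z^2<\infty$ (Theorem \ref{lower}).
\item If the drift can be steered in all directions without affecting the diffusion, a nonlinear control depending on $T$ and $\ell$ matches this lower bound up to a constant (Theorem \ref{upper}).
\item If some bounded feedback stabilizes the system in fourth mean, the Riccati feedback is asymptotically optimal in law if and only if its cost is asymptotically normal. This happens exactly when $Z$ belongs to the domain of attraction of the normal law. Otherwise no family of controls is asymptotically optimal in law (Theorem \ref{law}).
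\end{itemize}
For instance, suppose that the drift is fully actuated and $\PP(Z>z)\asymp z^{-\kappa/2}$ with $2<\kappa<4$. In the range above, the least excess that can be guaranteed with probability $1-e^{-\ell}$ has order
\[
T^{2/\kappa}\,\ell^{\,1-2/\kappa}.
\]
After division by $T$, this is the rate known from mean estimation for heavy-tailed independent samples \cite{bcl,dllo}. The truncation used there motivates our nonlinear control.

There are two main difficulties. First, we assume no irreducibility, and the optimal gain may be unbounded, so Kesten's theorem is not available. We obtain the necessary regularity of the tail of $Z$ from random periodicity itself, by a self-improvement argument of Gehring type \cite{ge}. Second, a lower bound in probability does not follow from optimality in the mean. A competitor may accept rare enormous losses in order to gain on most paths, and its cost need not be integrable. We combine the pathwise completion of squares familiar from \cite{pr,bkp} with a truncation at the competitor's accumulated distance from $X^*$. This shows that a competitor whose limit law has nonpositive mean has the same cost as the Riccati feedback to leading order.

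Section 2 constructs the Riccati feedback and $X^*$. Section 3 studies the scale $s_T$, and Section 4 compares arbitrary controls with the Riccati feedback. Section 5 determines the optimal order of the excess cost. Section 6 treats optimality in law and gives examples.

\section{Random periodic solutions to the Riccati and state equations}

Let $(\Omega,\mathscr F,\PP)$ be the completed canonical space of a two-sided $d$-dimensional Brownian motion $W$, with shifts $\theta_t\circ W_s=W_{s+t}-W_t$. Let $\mathbb F$ be the augmented filtration of $(W_t)_{t\ge0}$. Let $\mathscr G_t$ be the augmented $\sigma$-field of all increments of $W$ before $t$. Adaptedness and stopping times refer to $(\mathscr G_t)$, and $\E_\nu,\PP_\nu$ denote conditioning on $\mathscr G_\nu$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$.

Fix $\tau>0$ and put $I_k=[k\tau,(k+1)\tau]$. As in \cite{wz}, a process $g$ is \emph{$\tau$-random periodic} if $g_{t+\tau}=\theta_\tau\circ g_t$. The bounded, $\mathbb F$-progressively measurable, $\tau$-random periodic processes form the class $\mathscr B_\tau$. With summation over $i=1,\dots,d$, the state equation and the running cost are
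\begin{gather}
\d X_t=(A_tX_t+B_tu_t+b_t)\d t+(C^i_tX_t+D^i_tu_t+\sigma^i_t)\d W^i_t,\label{state}\\
F(t,x,u)=\la Q_t\bar x,\bar x\ra+2\la S_t\bar x,u\ra+\la R_tu,u\ra .\notag
\end{gather}
Here $x\in\RR^n$, $u\in\RR^m$, $\bar x=(x,1)\in\RR^{n+1}$, and $Q,R$ are symmetric. Thus $F$ may contain linear terms. Its quadratic part $f(t,x,u)$ is obtained by replacing $\bar x$ with $(x,0)$.

A \emph{pair} $(X,u)$ consists of a progressively measurable $u$ with $\int_0^T|u|^2\d t<\infty$ a.s.\ for all $T$, and a solution of \eqref{state} with any $\mathscr G_0$-measurable initial state. No moment or stability condition is imposed, and $\mathscr G_0$ allows randomization.

\begin{ass}
\textbf{(A1)} $A,B,C^i,D^i,b,\sigma^i,Q,S,R\in\mathscr B_\tau$.\\
\textbf{(A2)} $f(t,x,u)\ge c(|x|^2+|u|^2)$ for some $c>0$.\\
\textbf{(A3)} When $b$ and $\sigma^i$ are replaced by $0$, each initial state $x\in\RR^n$ admits a control with $\E\int_0^\infty(|X|^2+|u|^2)\d t<\infty$.
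\end{ass}

These assumptions are in force throughout. The feedback stabilizability used in \cite{wz} implies (A3). Adding a constant to $F$ does not change \eqref{excess}, so we normalize $F\asymp1+|x|^2+|u|^2$. The constants in $\lesssim$ and $\asymp$, and the generic constant $c>0$, depend only on the coefficients and on fixed exponents. They never depend on the pair.

On $I_k$ the coefficients depend only on the increments of $W$ in $I_k$. Hence, conditionally on $\mathscr G_{k\tau}$, a pair shifted by $k\tau$ is again a pair for the same problem, with a deterministic initial state. We call this the \emph{restart property}.

Write \eqref{state} as a linear equation for $\bar X=(X,1)$,
\begin{equation}\label{aug}
\d y=(\bar Ay+\bar Bu)\d t+(\bar C^iy+\bar D^iu)\d W^i ,
\end{equation}
whose coefficient matrices have last row zero. Let $\mathbf e=(0,\dots,0,1)^\top$. The next result is a version of those in \cite{wz,lt}. We include a proof under our assumptions.

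\begin{prop}\label{ric}
There are $V>0$ and $\mathbb F$-progressively measurable, $\tau$-random periodic symmetric matrix processes $P,\Lambda^i$ such that $P$ is continuous, $P\asymp I_{n+1}$, and
\begin{equation}\label{sre}
\begin{aligned}
\d P=-\big(&P\bar A+\bar A^\top P+\bar C^{i\top}P\bar C^i+\Lambda^i\bar C^i+\bar C^{i\top}\Lambda^i\\
&+Q-V\mathbf e\mathbf e^\top-\Theta^\top\widehat R\Theta\big)\d t+\Lambda^i\d W^i ,
\end{aligned}
\end{equation}
where $\widehat R=R+\bar D^{i\top}P\bar D^i$ and $\Theta=-\widehat R^{-1}\big(\bar B^\top P+\bar D^{i\top}(P\bar C^i+\Lambda^i)+S\big)$. With $a=1+\sum_i|\Lambda^i|^2$, every finite stopping time $\nu$ satisfies
\begin{equation}\label{bmo}
|\Theta|^2\lesssim a,\qquad \E_\nu\int_\nu^{\nu+\tau}a_t\,\d t\lesssim1 .
\end{equation}
\end{prop}

\begin{proof}
For $h(x)=\la Kx,x\ra+2\la\eta,x\ra+\text{const}$ with $K\ge0$, let
\[
\cT h(x)=\min_u\E\Big(\int_0^\tau F\,\d t+h(X_\tau)\Big),\qquad X_0=x .
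\]
This is the minimum of a uniformly convex quadratic functional, so it is a quadratic polynomial in $(x,\eta)$. Its quadratic part in $x$, with matrix $\cT_0K$, is the value of the homogeneous problem with running cost $f$.

The map $\cT_0$ is monotone. It is continuous because optimal controls are bounded in $L^2$ locally uniformly in $(K,x)$. By the restart property and (A3), the increasing sequence $\cT_0^k0$ is bounded. Its limit satisfies $K=\cT_0K\ge\cT_00>0$.

Let $\Phi_\tau x$ be the optimal terminal state of the homogeneous problem for this $K$. Then $K\ge\cT_00+(\E\Phi_\tau)^\top K\,\E\Phi_\tau$, so $\E\Phi_\tau$ has spectral radius less than one. The $\eta$-gradient of $\cT h(x)$ is twice the mean optimal terminal state. Therefore the linear coefficient of $\cT h$ is $(\E\Phi_\tau)^\top\eta+\eta_0$, with $\eta_0$ independent of $\eta$. Choose $\eta$ to be the fixed point of this map, and choose the constant so that $h\asymp1+|x|^2$. Then $\cT h=h+V\tau$ for some $V$. Iteration gives $h+kV\tau\ge k\tau\inf F$, so $V>0$.

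We now use Tang's theorem \cite{ta,ta2}. For bounded coefficients, nonnegative state and terminal weights and a uniformly positive control weight, the stochastic Riccati equation on $[0,\tau]$ has a unique solution with $P\ge0$ bounded and $\Lambda$ square integrable. Moreover, $\la P_ty,y\ra$ is the conditional optimal cost from $(t,y)$. Apply this to \eqref{aug} with terminal cost $h$, after removing $S$ by a bounded feedback. We obtain \eqref{sre} on $[0,\tau]$ without the term in $V$. Every square-integrable solution of \eqref{aug} satisfies
\[
|y_t|^2\lesssim\E_t\Big(|y_\tau|^2+\int_t^\tau(|y|^2+|u|^2)\d s\Big),
\]
so $P\gtrsim I_{n+1}$. The process $P_t+Vt\,\mathbf e\mathbf e^\top$ solves \eqref{sre} and has the same deterministic value at $0$ and $\tau$. We extend it by the shifts.

Finally, $\operatorname{tr}(P\Theta^\top\widehat R\Theta)\ge0$, so the drift of $|P|^2$ is at least $a/2$ minus a constant. Localization gives \eqref{bmo}.
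\end{proof}

Fix such a solution and define $\cR$ by \eqref{excess}. Corollary \ref{value} will confirm that $V$ is the ergodic value. The \emph{Riccati feedback} is $u=\Theta\bar X$. Its closed-loop equation is linear with a.s.\ locally square-integrable coefficients, so it has a unique solution. For the initial state $x\in\RR^n$ we write $X^x,u^x,\cR^x$.

Let $\bar F(y,u;y',u')=\la Qy,y'\ra+\la Sy,u'\ra+\la Sy',u\ra+\la Ru,u'\ra$. For two solutions of \eqref{aug}, It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
\d\la Py,y'\ra={}&\big(V\la\mathbf e,y\ra\la\mathbf e,y'\ra-\bar F(y,u;y',u')+\la\widehat R(u-\Theta y),u'-\Theta y'\ra\big)\d t\\
&+\big(\la\Lambda^iy,y'\ra+\la P(\bar C^iy+\bar D^iu),y'\ra+\la Py,\bar C^iy'+\bar D^iu'\ra\big)\d W^i .
\end{aligned}
\end{equation}
Choose $\alpha>0$ with $\bar F(y,u;y,u)\ge\alpha\la Py,y\ra$, and put $H=\la P\bar X,\bar X\ra\asymp1+|X|^2$. Under the Riccati feedback,
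\begin{equation}\label{H}
\d H=(V-F)\d t+\d M,\qquad \alpha H\le F\lesssim aH,\qquad \d\la M\ra\lesssim aH^2\d t,
\end{equation}
where $M$ is a continuous local martingale starting at zero.

\begin{lem}\label{basic}
{\rm(i)} If the Riccati feedback is used from a finite stopping time $\nu$ on, then
\[
\E_\nu H_{\nu+t}\le e^{-\alpha t}H_\nu+V/\alpha,\qquad
\E_\nu\Big(\sup_{[\nu,\nu+\tau]}H+\int_\nu^{\nu+\tau}F\,\d t\Big)\lesssim H_\nu .
\]
{\rm(ii)} There is $\xi^*\in L^2(\mathscr G_0)$ whose closed-loop pair $(X^*,u^*)$ is $\tau$-random periodic. If a star marks the quantities of this pair, then
\begin{gather}
\E\Big(\sup_{I_k}|X^x-X^*|^2+\int_{I_k}|u^x-u^*|^2\d t\Big)\lesssim e^{-\alpha k\tau}(1+|x|^2),\label{couple}\\
\E\sup_{t\ge0}|\cR^x_t-\cR^*_t|\lesssim1+|x|^2 .\label{couple2}
\end{gather}
\end{lem}

\begin{proof}
Localization in \eqref{H} and Fatou's lemma bound $\E_\nu H_{\nu+t}$ and $\E_\nu\int F$. The supremum is then bounded through \eqref{state} and Doob's inequality.

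Let $(\Delta,\delta)$ be the difference of two closed-loop pairs. By \eqref{ito}, the process $H^\Delta=\la P(\Delta,0),(\Delta,0)\ra$ has drift $-f(t,\Delta,\delta)\le-\alpha H^\Delta$. As in \cite{wz}, the map $X_0\mapsto\theta_{-\tau}\circ X_\tau$ is therefore a contraction of $L^2(\mathscr G_0)$ in an equivalent norm. Its fixed point is $\xi^*$. The argument for (i), applied to $H^\Delta$, gives \eqref{couple}. The Cauchy--Schwarz inequality on each $I_k$ then gives \eqref{couple2}.
\end{proof}

We have $\cR^*=M^*+H_0^*-H^*$, and $M^*$ is a martingale by (i). Hence $\E\cR^*_\tau=0$. Since $\theta_\tau$ is ergodic,
\begin{equation}\label{lln}
\cR^*_t/t\to0\quad\text{and}\quad H^*_t/t\to0\quad\text{a.s.}
\end{equation}

\begin{ass}
\textbf{(A4)} The martingale $M^*$ is not identically zero.
\end{ass}

We assume (A4) only where it is stated. If it fails, \eqref{H} and periodicity give $H^*\le V/\alpha$, so $X^*$ and $\cR^*$ are bounded by constants. In particular, (A4) holds whenever $X^*$ is unbounded.

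\section{The fluctuation scale}

Put $U=1+|X^*|^2$, $Z_k=\sup_{I_k}U$ and $Z=Z_0$. The sequence $(Z_k)$ is stationary and integrable.

\begin{defn}
Let $\psi(z)=\E\min(1,Z/z)^2$. For $T\ge2\tau$, the \emph{fluctuation scale} $s_T$ is the unique solution of $T\psi(s_T)=\tau$. Condition \textbf{(G)} means that $\PP(Z>z)=o(\psi(z))$ as $z\to\infty$.
\end{defn}

This is the classical norming for sums of independent copies of $Z$, and (G) is the classical criterion for the domain of attraction of the normal law \cite{fe}. We have $s_T^2=(T/\tau)\E\min(Z,s_T)^2$. Hence $s_T\asymp\sqrt T$ and (G) holds if $\E Z^2<\infty$, while $s_T/\sqrt T\to\infty$ otherwise.

\begin{lem}\label{tail}
There is $p\in(1,2)$ such that, for $y,z\ge1$ and $T\ge2\tau$,
\begin{gather}
\E(Z^p;Z>z)\lesssim z^p\,\PP(Z>cz)\lesssim z^p\psi(z),\label{geh}\\
y^{-2}\psi(z)\le\psi(yz)\lesssim y^{-p}\psi(z),\qquad \sqrt y\,s_T\le s_{yT}\lesssim y^{1/p}s_T .\label{dbl}
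\end{gather}
\end{lem}

\begin{proof}
Let $\mathsf h=\sup_{I_0}H^*\asymp Z$, and consider levels $z$ above a fixed positive lower bound of $H^*$. Lemma \ref{basic}(i), at the first time when $H^*$ reaches $z$, gives
\[
\E(\mathsf h;H_0^*<z\le\mathsf h)\lesssim z\PP(\mathsf h\ge z).
\]
Put $\mu=\E(H^*_0;H^*_0\ge z)<\infty$. By periodicity,
\begin{align*}
\mu=\E(H^*_\tau;H^*_\tau\ge z)
&\le\E(H^*_\tau;H^*_0\ge z)+\E(\mathsf h;H^*_0<z\le\mathsf h)\\
&\le e^{-\alpha\tau}\mu+O\big(z\PP(\mathsf h\ge z)\big).
\end{align*}
Thus $\mu\lesssim z\PP(\mathsf h\ge z)$. Also $\E(\mathsf h;H_0^*\ge z)\lesssim\mu$. So $g(z)=\E(\mathsf h-z)^+$ satisfies $\epsilon g(z)\le z\PP(\mathsf h\ge z)$ for some $\epsilon\in(0,1)$. The right side equals $-zg'(z)$ almost everywhere, so $z^\epsilon g(z)$ is nonincreasing. For $1<p<1+\epsilon$ we obtain
\[
\E\big((\mathsf h-z)^+\big)^p=p(p-1)\int_z^\infty(w-z)^{p-2}g(w)\,\d w\lesssim z^{p-1}g(z)\lesssim z^p\PP(\mathsf h\ge z).
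\]
This proves \eqref{geh}. The lower bound on $\psi(yz)$ is immediate. The upper bound follows from $\psi(yz)\le y^{-2}\psi(z)+(yz)^{-p}\E(Z^p;Z>z)$. Inverting these bounds gives those for $s_{yT}$.
\end{proof}

The exponent $p$ is fixed from now on. Besides the Burkholder--Davis--Gundy (BDG) inequalities, we use two standard facts about continuous adapted nondecreasing processes $O,O'$ starting at zero \cite{dm,ry}.
\begin{itemize}
\item \emph{Garsia--Neveu.} If $\E_\nu(O_\infty-O_\nu)\le\E_\nu\zeta$ for all stopping times, then $\|O_\infty\|_r\le r\|\zeta\|_r$ for $r\ge1$.
\item \emph{Lenglart.} If $\E O_\nu\le\E O'_\nu$ for all bounded stopping times, then $\E O_\infty^{1/2}\le3\,\E (O'_\infty)^{1/2}$.
\end{itemize}

\begin{lem}\label{energy}
For every continuous adapted $\phi\ge0$ and every $r>0$,
\[
\E\Big(\int_{I_k}a_t\phi_t\,\d t\Big)^r\lesssim\E\sup_{I_k}\phi^r .
\]
\end{lem}

\begin{proof}
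Replace $\phi$ by its running maximum on $I_k$, and call its final value $\widehat\phi$. Integration by parts and \eqref{bmo} give $\E_\nu\int_\nu^{(k+1)\tau}a\phi\,\d t\lesssim\E_\nu\widehat\phi$ for stopping times in $I_k$. Garsia--Neveu settles $r\ge1$. For $r<1$, use $\int a\phi\le\widehat\phi^{\,1-r}\int a\phi^r$, H\"older's inequality, and the case of exponent one for $\phi^r$.
\end{proof}

\begin{prop}\label{size}
Let $\Gamma_T=\max_{k<T/\tau}\big(Z_k+\int_{I_k}aU\,\d t\big)$. Then
\[
\|\Gamma_T\|_p+\big\|\la M^*\ra_T^{1/2}\big\|_p+\Big\|\sup_{t\le T}\big(|M^*_t|+|\cR^*_t|\big)\Big\|_p\lesssim s_T .
\]
Under {\rm(G)}, $\|\Gamma_T\|_p=o(s_T)$.
\end{prop}

\begin{proof}
Take $z=s_T$ and $N=\lceil T/\tau\rceil$, so that $N\psi(z)\le2$. Split $U=(U\wedge z)+(U-z)^+$. By \eqref{H}, Lemma \ref{energy} and the subadditivity of $w\mapsto w^{p/2}$,
\begin{align*}
\big\|\la M^*\ra_T^{1/2}\big\|_p&\lesssim\big(N\E(Z\wedge z)^2\big)^{1/2}+\big(N\E(Z^p;Z>z)\big)^{1/p},\\
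\|\Gamma_T\|_p&\lesssim\big(N\E(Z\wedge z)^4\big)^{1/4}+\big(N\E(Z^p;Z>z)\big)^{1/p}.
\end{align*}
Both right sides are $O(z)$ by \eqref{geh}, and BDG completes the first assertion. Under (G), $\PP(Z>\epsilon z)=o(\psi(z))$ for every $\epsilon>0$. The second assertion follows from \eqref{geh} and $\E(Z\wedge z)^4\le z^4\big(\epsilon^2\psi(z)+\PP(Z>\epsilon z)\big)$.
\end{proof}

\begin{cor}\label{cond}
If the Riccati feedback is used from a finite stopping time $\nu$ on, then
\[
\E_\nu\sup_{t\le T}\big(H_{\nu+t}+|\cR_{\nu+t}-\cR_\nu|\big)\lesssim H_\nu+s_T .
\]
\end{cor}

\begin{proof}
Use Lemma \ref{basic}(i) until $\tau\lceil\nu/\tau\rceil$. After that time, use the restart property, \eqref{couple}, \eqref{couple2} and Proposition \ref{size}.
\end{proof}

The next lemma limits the clustering of large values.

\begin{lem}\label{second}
For $z\ge1$, the sum $\Sigma=\sum_{k<N}\min(1,Z_k/z)^2$ satisfies $\E\Sigma=N\psi(z)$ and $\E\Sigma^2\lesssim N\psi(z)+(N\psi(z))^2$.
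\end{lem}

\begin{proof}
Denote the summands by $\zeta_k$. Restart at $(k+1)\tau$ and use $1+|X^x|^2\le2U+2|X^x-X^*|^2$. Since $\min(1,w)^2\le w$, estimate \eqref{couple} gives
\[
\E_{(k+1)\tau}\zeta_j\lesssim\psi(z)+e^{-\alpha(j-k)\tau}Z_k/z,\qquad j>k .
\]
By \eqref{geh}, $\E(\zeta_kZ_k/z)\lesssim\psi(z)$. Now sum over $j$ and $k$.
\end{proof}

\begin{prop}\label{nondeg}
Under {\rm(A4)}, $\E|\cR_T^*|\gtrsim s_T$ for all large $T$.
\end{prop}

\begin{proof}
Since $\cR^*-M^*$ is bounded in $L^1$, it suffices to treat $M^*$. If $\E Z^2<\infty$, Lemma \ref{energy} and (A4) give $0<\E(M^*_\tau)^2<\infty$. The central limit theorem for stationary ergodic martingale differences \cite{hh} then proves the claim.

Suppose $\E Z^2=\infty$. Take $z=s_T$ and $N=\lfloor T/\tau\rfloor$. Lemma \ref{second} and the Paley--Zygmund inequality give $\PP(\Sigma\ge1/4)\ge c$. Hence
\begin{equation}\label{pz}
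\E\Big(\sum_{k<N}Z_k^2\Big)^{1/2}\gtrsim s_T .
\end{equation}
On the other hand, \eqref{H} yields $H_t^*\le e^{-\alpha t}H_0^*+V/\alpha+\int_0^te^{-\alpha(t-s)}\d M^*_s$. Therefore
\[
Z_k\lesssim e^{-\alpha k\tau}H_0^*+1+\sum_{j\le k}e^{-\alpha(k-j)\tau}\mu_j,\qquad
\mu_j=\sup_{t\in I_j}\Big|\int_{j\tau}^te^{\alpha(s-j\tau)}\d M_s^*\Big| .
\]
Young's convolution inequality gives
\[
\Big(\sum_{k<N}Z_k^2\Big)^{1/2}\lesssim H_0^*+\sqrt N+\Big(\sum_{j<N}\mu_j^2\Big)^{1/2}.
\]
If $M^*$ is stopped at $\nu$, Doob's inequality bounds $\E\sum_{j<N}\mu_j^2$ by a multiple of $\E\la M^*\ra_{\nu\wedge T}$. So Lenglart's inequality bounds the mean of the last term by a multiple of $\E\la M^*\ra_T^{1/2}$. Since $\sqrt N=o(s_T)$, \eqref{pz} implies $\E\la M^*\ra_T^{1/2}\gtrsim s_T$.

By BDG and Doob's inequality, $\|M_T^*\|_{(1+p)/2}\gtrsim s_T$. Interpolation with $\|M^*_T\|_p\lesssim s_T$ gives $\|M^*_T\|_1\gtrsim s_T$.
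\end{proof}

\section{Comparison with arbitrary controls}

Choose $r_0$ so that $F\ge V+1$ whenever $|x|\ge r_0$. Given any pair $(X,u)$, let $\nu_0=\inf\{t:|X_t|\le r_0\}$, which may be infinite. For $t\ge\nu_0$ put
\begin{gather*}
\Delta_t=X_t-X_t^*,\qquad\delta_t=u_t-u_t^*,\qquad Y_t=2\la P_t\bar X_t^*,(\Delta_t,0)\ra,\\
\cD_t=|\Delta_{\nu_0}|^2+\int_{\nu_0}^tf(s,\Delta_s,\delta_s)\d s .
\end{gather*}
Set all four processes to zero before $\nu_0$. Apply \eqref{ito} to $(\bar X^*,u^*)$ and $((\Delta,0),\delta)$. The terms containing $V$ and $\widehat R$ vanish, so after $\nu_0$
\[
\d\cR=\d\cR^*+\d\cD+\d L-\d Y .
\]
Here $L$ is a continuous local martingale that vanishes up to $\nu_0$, and
\begin{equation}\label{LY}
\d\la L\ra\lesssim U(a|\Delta|^2+|\delta|^2)\d t,\qquad Y^2\lesssim U|\Delta|^2 .
\end{equation}
We have $\cR_t\ge t$ for $t\le\nu_0$. Also $|\Delta_{\nu_0}|^2+|Y_{\nu_0}|\le\beta_0H^*_{\nu_0}$ for a constant $\beta_0$. Consequently, for all $t\ge0$,
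\begin{equation}\label{comp}
\cR_t\ge\cR_t^*+G_t-\Upsilon,\qquad G=\cD+L-Y,
\end{equation}
where $\Upsilon=\sup_{t\ge0}(\cR_t^*+\beta_0H_t^*-t)$. This variable does not depend on the pair, and it is a.s.\ finite by \eqref{lln}.

\begin{lem}\label{trunc}
For $y>0$, let $\chi_t=1_{\{\cD_t<y\}}$ and $L^y=\int\chi\,\d L$. For $1\le r<p$,
\[
\Big\|\sup_{t\le T}\big(|L_t^y|+\chi_t|Y_t|\big)\Big\|_{2r}\lesssim\sqrt{y\|\Gamma_T\|_p},\qquad \E(\chi_T|Y_T|)\lesssim\sqrt y .
\]
\end{lem}

\begin{proof}
By (A2), $\int_0^\infty\chi(|\Delta|^2+|\delta|^2)\d t\lesssim y$. Thus $\mathsf m=\int\chi(C^i\Delta+D^i\delta)\d W^i$ has total quadratic variation $O(y)$. Consider the seminorm on paths
\[
\mathcal N(\mathsf m)=\Big(\sum_k\sup_{s\in I_k}|\mathsf m_s-\mathsf m_{k\tau}|^2\Big)^{1/2},
\]
and the continuous nondecreasing process $O_t=\mathcal N(\mathsf m_{\cdot\wedge t})$. The triangle inequality and Doob's inequality give
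\[
\E_\nu(O_\infty-O_\nu)\le\E_\nu\mathcal N(\mathsf m-\mathsf m_{\cdot\wedge\nu})\lesssim\sqrt y .
\]
By Garsia--Neveu, $\|O_\infty\|_q\lesssim\sqrt y$ for every finite $q$.

Suppose that $t\ge\nu_0$ and $\chi_t=1$, so that $\chi=1$ on $[0,t]$. Write $|\Delta_t|\le|\Delta_s|+|\Delta_t-\Delta_s|$. If $t\le\nu_0+\tau$, take $s=\nu_0$. This case concerns at most three periods, and $|\Delta_{\nu_0}|^2<y$. Otherwise take $s\in[t-\tau,t]$ with $|\Delta_s|^2\le\tau^{-1}\int_{t-\tau}^t|\Delta|^2$. Estimate the increment by the equation for $\Delta$ and sum over periods. We get
\[
\sum_k\sup_{I_k}\chi|\Delta|^2\lesssim y+O_\infty^2 .
\]
By \eqref{LY},
\[
\la L^y\ra_T+\sup_{t\le T}\chi_tY_t^2\lesssim\Gamma_T(y+O_\infty^2),\qquad \chi_TY_T^2\lesssim U_T(y+O_\infty^2).
\]
BDG, H\"older's inequality and $\E U_T\le\E Z$ finish the proof.
\end{proof}

\begin{prop}\label{gain}
For every pair, $\Xi_T=\sup_{t\le T}(\frac12\cD_t-G_t)^+$ satisfies $\E\Xi_T\lesssim\|\Gamma_T\|_p$. Moreover,
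\begin{equation}\label{sand}
\tfrac12\cD_T-\Xi_T\le G_T\le\cR_T-\cR_T^*+\Upsilon .
\end{equation}
\end{prop}

\begin{proof}
Suppose that $\frac12\cD_t-G_t>y$, and let $j\ge0$ be minimal with $\cD_t<2^jy$. Then $L_t=L_t^{2^jy}$ and $Y_t-L_t>y+\frac12\cD_t\ge2^{j-2}y$. For fixed $r\in(1,p)$, Lemma \ref{trunc} and Markov's inequality give
\[
\PP(\Xi_T>y)\lesssim\sum_{j\ge0}\Big(\frac{\|\Gamma_T\|_p}{2^jy}\Big)^r .
\]
This implies the bound on the mean. Inequality \eqref{sand} follows from \eqref{comp}.
\end{proof}

\begin{cor}\label{value}
Every pair satisfies $\liminf_{T\to\infty}\cR_T/T\ge0$ a.s. The constant $V$ is the least long-run average cost, both almost surely and in the mean, and the Riccati feedback attains it.
\end{cor}

\begin{proof}
The process $\Xi$ is nondecreasing, and $\E\Xi_T\lesssim T^{1/p}$ by Proposition \ref{size} and \eqref{dbl}. Hence $\sum_j2^{-j}\Xi_{2^j}<\infty$ a.s., so $\Xi_T=o(T)$. Now use \eqref{sand}, \eqref{lln}, \eqref{couple2} and Fatou's lemma.
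\end{proof}

The next proposition is the key step. Its hypothesis concerns only a limit law, so it applies to controls that incur arbitrarily large costs on rare events.

\begin{prop}\label{rigid}
Let $T_j\to\infty$, and take an arbitrary pair for each $j$. Suppose that $(\cR_{T_j},\cR^*_{T_j})/s_{T_j}$ converges in law to $(\mathsf r,\mathsf r^*)$. Then $\E\mathsf r^*=0$ and $\E\mathsf r^-<\infty$. If $\E\mathsf r\le0$, then $\mathsf r=\mathsf r^*$ a.s.
\end{prop}

\begin{proof}
We omit $j$ and write $s=s_T$. The variables $\cR_T^*/s$ are bounded in $L^p$ and their means tend to zero, so $\E\mathsf r^*=0$. By \eqref{sand}, $(G_T,\cD_T,\Xi_T)/s$ is tight. Pass to a subsequence on which all five variables converge jointly. The new limits $(\mathsf g,\mathsf d,\mathsf x)$ satisfy
\[
\tfrac12\mathsf d-\mathsf x\le\mathsf g\le\mathsf r-\mathsf r^*,\qquad\mathsf d\ge0,\qquad\E\mathsf x<\infty .
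\]
Thus $\E\mathsf r^-<\infty$. Assume $\E\mathsf r\le0$. Then $\mathsf r$, $\mathsf g$ and $\mathsf d$ are integrable.

Take $y>0$ that is not an atom of $\mathsf d$, and apply Lemma \ref{trunc} at level $ys$. On $\{\cD_T<ys\}$ we have $G_T-\cD_T=L_T^{ys}-Y_T$. Hence
\begin{equation}\label{L2}
\big\|s^{-1}(G_T-\cD_T)1_{\{\cD_T<ys\}}\big\|_2\lesssim\sqrt y .
\end{equation}
Since $\E L_T^{ys}=0$, we also have
\begin{align*}
\big|\E(G_T-\cD_T;\cD_T<ys)\big|
&\le\big|\E(L^{ys}_T;\cD_T\ge ys)\big|+\E(\chi_T|Y_T|)\\
&\lesssim s\sqrt{y\,\PP(\cD_T\ge ys)}+\sqrt{ys}.
\end{align*}
Divide by $s$ and pass to the limit, which \eqref{L2} permits. This gives
\[
|\E(\mathsf g-\mathsf d;\mathsf d<y)|\lesssim\sqrt{y\,\PP(\mathsf d\ge y)} .
\]
The right side vanishes as $y\to\infty$, because $\mathsf d$ is integrable. Therefore $\E\mathsf d=\E\mathsf g\le\E\mathsf r\le0$, and $\mathsf d=0$. Now \eqref{L2} gives $\E\mathsf g^2\lesssim y$ for every $y>0$, so $\mathsf g=0$. Hence $\mathsf r\ge\mathsf r^*$, and comparing means proves equality.
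\end{proof}

\section{The optimal order of the excess cost}

\begin{thm}\label{lower}
Assume {\rm(A1)--(A4)}.
\begin{enumerate}
\item[\rm(i)] For each $x$, $\E|\cR_T^x|\asymp s_T$ for all large $T$.
\item[\rm(ii)] There are $c,\ell_0,T_0>0$ such that every pair satisfies
\[
\PP\big(\cR_T\ge c\,\ell s_{T/\ell}\big)>e^{-\ell}\qquad\text{whenever }\ell\ge\ell_0\text{ and }T/\ell\ge T_0 .
\]
\item[\rm(iii)] There is a family of pairs, one for each horizon $T$, with $\cR_T^+/\sqrt T$ bounded in probability as $T\to\infty$ if and only if $\E\sup_{[0,\tau]}|X^*|^4<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Propositions \ref{size} and \ref{nondeg} and \eqref{couple2}.

For (ii), we first claim that there are $c_0\in(0,1)$ and $T_1\ge2\tau$ with
\begin{equation}\label{oneblock}
\PP(\cR_T\ge c_0s_T)\ge c_0\qquad\text{for all pairs and all }T\ge T_1 .
\end{equation}
Otherwise there are $T_j\to\infty$ and pairs with $\PP(\cR_{T_j}\ge s_{T_j}/j)<1/j$. By \eqref{sand}, $\cR_{T_j}/s_{T_j}$ is tight. Along a subsequence, Proposition \ref{rigid} applies with $\mathsf r\le0$. It gives $\mathsf r^*\le0$ and $\E\mathsf r^*=0$, so $\mathsf r^*=0$. This contradicts Proposition \ref{nondeg}, because $\cR^*_T/s_T$ is uniformly integrable.

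Put $\ell_0=1+\log(1/c_0)$ and $T_0=T_1+\tau$. Let $k=\lfloor\ell/\ell_0\rfloor$ and $T'=\tau\lfloor T/(k\tau)\rfloor$. Then $T'\ge T_1$ and $T'\ge T/(2\ell)$. Cut $[0,T]$ at $T',2T',\dots,(k-1)T'$. Estimate \eqref{oneblock} is uniform in the initial state, so by the restart property it applies conditionally on each block. Thus
\[
\PP(\cR_T\ge c_0ks_{T'})\ge c_0^k>e^{-\ell}.
\]
By \eqref{dbl}, $ks_{T'}\gtrsim\ell s_{T/\ell}$, which proves (ii).

If $\E Z^2<\infty$, the Riccati feedback provides the family in (iii). Otherwise $s_T/\sqrt T\to\infty$, and \eqref{oneblock} excludes every family.
\end{proof}

To improve the upper tail of the cost, the control must be able to act on large excursions. We use two conditions.

\begin{ass}
\textbf{(B1)} (\emph{Stabilizability in fourth mean.}) For some $\widetilde\Theta\in\mathscr B_\tau$, the fundamental matrix $\Psi$ of the homogeneous system with $u=\widetilde\Theta X$ satisfies $\E|\Psi_{k\tau}|^4\to0$.\\
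\textbf{(B2)} (\emph{Fully actuated drift.}) Some $B^\dagger\in\mathscr B_\tau$ satisfies $BB^\dagger=I_n$ and $D^iB^\dagger=0$ for all $i$.
\end{ass}

Condition (B2) implies (B1): take $\widetilde\Theta=-\lambda B^\dagger$ with $\lambda$ large.

\begin{thm}\label{upper}
Assume {\rm(A1)--(A3)} and fix an initial state $x$.
\begin{enumerate}
\item[\rm(i)] Under {\rm(B1)}, there is $r>2$ such that for every large $T$ some control satisfies $\|\cR_T^+\|_r\lesssim s_T$.
\item[\rm(ii)] Under {\rm(B2)}, there are $\beta_*$ and $T_x$ such that, whenever $\ell\ge1$ and $T/\ell\ge T_x$, some control satisfies
\[
\PP\Big(\sup_{t\le T}\cR_t>\beta_*\,\ell s_{T/\ell}\Big)\le e^{-\ell}.
\]
\end{enumerate}
Consequently, under {\rm(A1)--(A4)} and {\rm(B2)}, uniformly for large $\ell$ and $T/\ell$,
\[
\inf\big\{y:\ \PP(\cR_T>y)\le e^{-\ell}\text{ for some control}\big\}\asymp\ell s_{T/\ell}.
\]
\end{thm}

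\begin{proof}
Take $T'=T$ in (i) and $T'=T/\ell$ in (ii). Let $z=s_{T'}$, which we may assume large and at least $1+|x|^2$. By Corollary \ref{cond}, there is a constant $\beta>1$ with the following property. If the Riccati feedback starts at $\nu$ with $|X_\nu|^2\le z$, then with conditional probability at least $1/2$,
\begin{equation}\label{round}
|X_t|^2<\beta z\quad\text{and}\quad\cR_t-\cR_\nu<\beta z
\end{equation}
throughout $[\nu,\nu+T']$.

The control proceeds in rounds. In each round we use the Riccati feedback until \eqref{round} fails or time $T'$ has elapsed. In the latter case the round is called \emph{full}. We then perform a \emph{reset}, specified below, which ends as soon as $|X|^2\le z$. It may be empty, and it starts with $|X|^2\le\beta z$.

Let $\mathsf c_j$ be the integral of $F$ over the $j$th reset. Since $V>0$, the excess cost accumulated at any time within round $j$ is at most $\beta z+\mathsf c_j$. We show below that resets end in finite time. Infinitely many rounds are then full, so the control is defined for all times.

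(i) During a reset use $u=\widetilde\Theta X$. All moments of $\Psi_t$ are finite, so (B1) provides $k$ and $q>4$ with $\E|\Psi_{k\tau}|^q<1$. Independence over periods and the usual moment estimates on bounded intervals give, under this feedback,
\[
\E_\nu|X_{\nu+t}|^q\lesssim e^{-ct}|X_\nu|^q+1 .
\]
Hence, for a fixed $t_1$ and large $z$, we have $\E_\nu|X_{\nu+t_1}|^q\le\frac12|X_\nu|^q$ on $\{|X_\nu|^2\ge z\}$. If a reset occupies $[\nu,\nu']$, induction yields
\[
\E_\nu\big(|X_{\nu+jt_1}|^q;\ \nu'>\nu+jt_1\big)\le2^{-j}(\beta z)^{q/2}.
\]
Put $r=q/2$ and sum the costs over consecutive intervals of length $t_1$. The reset cost has conditional $L^r$ norm $O(z)$. As $F\gtrsim1$, the reset ends a.s.

Let $J$ be the index of the first full round. The event $\{J\ge j\}$ is known at the start of round $j$ and has probability at most $2^{1-j}$. Therefore
\[
\|\cR_T^+\|_r\le\sum_{j\ge1}\big\|(\beta z+\mathsf c_j)1_{\{J\ge j\}}\big\|_r\lesssim z .
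\]

(ii) Put $\rho=|X|/\sqrt{\beta z}$ and $\phi=1/(2-\rho)$. During a reset use
\[
u=-\lambda\sqrt{\beta z}\;\phi\,B^\dagger X/|X| .
\]
This feedback is locally Lipschitz on $\{0<\rho<2\}$. While $\beta^{-1/2}\le\rho<2$, condition (B2) gives
\[
\d\rho=(O(1)-\lambda\phi)\d t+O(1)\d W,
\]
with bounds independent of $\lambda$ and $z$. Now $\d\phi=\phi^2\d\rho+\phi^3\d\la\rho\ra$ and $\phi\ge1/2$. For a large fixed $\lambda$, the drift of $\phi$ is therefore at most $-\phi^3$.

So $\phi_t\exp\int_\nu^t\phi^2\d s$ is a nonnegative local supermartingale starting at a value at most one. It follows that $\rho$ never reaches $2$, that the reset ends at a finite time $\nu'$, and that $\E_\nu\exp\int_\nu^{\nu'}\phi^2\d s\le2$. Since $F\lesssim z\phi^2$ during the reset, there is $\beta_1$ such that $\exp(\mathsf c_j/(\beta_1z))$ has conditional mean at most $2$.

Let $J=\lceil9\ell\rceil$, and let $J_0$ count the full rounds among the first $J$. Exponential Markov inequalities give
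\[
\PP(J_0<\ell)\le e^{\ell}\Big(\frac{1+e^{-1}}2\Big)^J\le e^{-2\ell},\qquad
\PP\Big(\sum_{j\le J}\mathsf c_j>2J\beta_1z\Big)\le e^{-J}.
\]
These probabilities sum to at most $e^{-\ell}$. Outside both events, the first $J$ rounds cover $[0,T]$, and $\sup_{t\le T}\cR_t\le J(\beta+2\beta_1)z$.

The last assertion follows from (ii) and Theorem \ref{lower}(ii).
\end{proof}

\section{Optimality in law}

Fix an initial state $x$, and write $\cR_T(u)$ to display the control.

\begin{defn}
A family of controls $(u^T)$ is \emph{asymptotically optimal in law} if
\[
\limsup_{T\to\infty}\Big(\E\varphi\big(\cR_T(u^T)/s_T\big)-\E\varphi\big(\cR_T(v^T)/s_T\big)\Big)\le0
\]
for every family $(v^T)$ and every bounded nondecreasing Lipschitz function $\varphi$.
\end{defn}

We first describe the cost of the Riccati feedback when (G) holds and when it fails.

\begin{prop}\label{clt}
Under {\rm(G)}, every limit law of $\cR_T^*/s_T$ as $T\to\infty$ is centered normal.
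\end{prop}

\begin{proof}
By \eqref{ito}, $\d M^*=g_t(X_t^*)\cdot\d W$. Here $g_t$ is a vector of quadratic polynomials whose coefficients are $\mathbb F$-progressively measurable, random periodic and $O(\sqrt{a_t})$. Fix $\epsilon\in(0,1)$. Put $z=s_T$, $N=\lfloor T/\tau\rfloor$ and
\[
\gamma_k=\int_{I_k}\min\big(|g_t(X_t^*)|^2/z^2,\ \epsilon^2a_t\big)\d t .
\]
Then $\sum_{k<N}\gamma_k=\la M^*\ra_{N\tau}/z^2$ outside an event of probability at most $N\PP(Z>c\epsilon z)$. This probability tends to zero by (G).

The following constants do not depend on $\epsilon$. Lemma \ref{energy} gives $\E\gamma_0^r\lesssim\epsilon^{2r-2}\psi(z)$ for $r\ge1$. By H\"older's inequality and \eqref{geh},
\[
\E(\gamma_0Z/z)\le\E\gamma_0+\|\gamma_0\|_{p/(p-1)}\big\|(Z/z)1_{\{Z>z\}}\big\|_p\lesssim\psi(z).
\]
Between two states $w,w'$, the integrand of $\gamma_k$ changes by at most a multiple of
\[
\epsilon a_t|w-w'|(1+|w|+|w'|)/z .
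\]
The restart property, Lemma \ref{energy} and \eqref{couple} therefore yield
\[
|\E_{(k+1)\tau}\gamma_j-\E\gamma_j|\lesssim\epsilon e^{-\alpha(j-k)\tau/2}Z_k/z,\qquad j>k .
\]
Summing covariances gives $\operatorname{Var}\sum_{k<N}\gamma_k\lesssim\epsilon N\psi(z)\le\epsilon$.

Since $\epsilon$ is arbitrary, every limit law of the tight family $\la M^*\ra_{N\tau}/s_T^2$ is a point mass. The central limit theorem for continuous martingales applies along each convergent subsequence. Finally, $\cR_T^*-M^*_{N\tau}$ is bounded in $L^1$.
\end{proof}

\begin{prop}\label{heavy}
If {\rm(G)} fails, then for all large $y$,
\[
\limsup_{T\to\infty}\PP(\cR_T^*>ys_T)\ge cy^{-2}.
\]
\end{prop}

\begin{proof}
We need two estimates at a finite stopping time $\nu$:
\begin{gather}
\PP_\nu\Big(\inf_{t\le T}(\cR^*_{\nu+t}-\cR^*_\nu)\le-ys_T\Big)\le2e^{-cy},\label{down}\\
\PP_\nu\Big(\int_\nu^{\nu+\tau}F^*\d t\ge c_1U_\nu\Big)\ge\frac12\quad\text{for some }c_1>0.\label{up}
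\end{gather}
For \eqref{down}, note that $\cR^*$ cannot decrease until $|X^*|\le r_0$. From that time on, Corollary \ref{cond} shows that a fall by a fixed large multiple of $s_T$ within time $T$ has conditional probability at most $1/2$. Since $\cR^*$ is continuous, we can iterate this bound at successive passage times.

For \eqref{up}, observe from \eqref{H} that the drift and the quadratic variation density of $\log H^*$ are $O(a)$. Thus $\E_\nu\sup_{[\nu,\nu+\tau]}|\log(H^*/H_\nu^*)|\lesssim1$ by \eqref{bmo}. Now use Markov's inequality and $F^*\ge\alpha H^*$.

As (G) fails, there are $\epsilon>0$ and a sequence of levels $z\to\infty$ with $\PP(Z>z)\ge\epsilon\psi(z)$. Fix $w\ge1$. Define $T$ by $s_T=z/w$, and put $N=\lfloor T/\tau\rfloor-1$. For large $z$, \eqref{dbl} gives $1/(2w^2)\le N\psi(z)\le1$.

Let $\Sigma'$ count the indices $k<N$ with $Z_k>z$. It is at most the sum $\Sigma$ of Lemma \ref{second}, so
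\[
\PP(\Sigma'>0)\ge(\E\Sigma')^2/\E\Sigma^2\gtrsim\epsilon^2w^{-2}.
\]
On this event, the first time $\nu$ with $U_\nu\ge z$ is at most $T-\tau$. By \eqref{up}, with probability at least $cw^{-2}$ we have both $\nu\le T-\tau$ and $\cR^*_{\nu+\tau}-\cR^*_\nu\ge c_1z-V\tau$.

By \eqref{down}, the increments of $\cR^*$ over $[0,\nu]$ and $[\nu+\tau,T]$ both exceed $-c_1z/4$, except on an event of probability at most $4e^{-cw}$. For large $z$ in the sequence, it follows that
\[
\PP(\cR_T^*>c_1ws_T/4)\ge cw^{-2}-4e^{-cw}.
\]
Take $w=4y/c_1$ with $y$ large.
\end{proof}

\begin{thm}\label{law}
Assume {\rm(A1)--(A4)}, and put $\varsigma_T=\sqrt{\pi/2}\;\E|\cR_T^x|$. Consider the following statements.
\begin{enumerate}
\item[\rm(a)] Condition {\rm(G)} holds.
\item[\rm(b)] $\cR_T^x/\varsigma_T$ converges in law to a standard normal variable $\mathsf n$.
\item[\rm(c)] The Riccati feedback is asymptotically optimal in law.
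\item[\rm(d)] Some family of controls is asymptotically optimal in law.
\end{enumerate}
Then {\rm(a)}$\Leftrightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Leftrightarrow${\rm(d)}. Under {\rm(B1)}, all four statements are equivalent. When {\rm(a)} holds,
\[
\lim_{T\to\infty}\sup_u\PP\big(\cR_T(u)\le y\varsigma_T\big)=\PP(\mathsf n\le y),\qquad y\in\RR .
\]
\end{thm}

\begin{proof}
By \eqref{couple2}, we may interchange $\cR^x$ and $\cR^*$ on the scale $s_T$. Also $\varsigma_T\asymp s_T$ by Theorem \ref{lower}(i).

Proposition \ref{clt} and uniform integrability give (a)$\Rightarrow$(b). If (a) fails, the polynomial lower bound of Proposition \ref{heavy} is incompatible with (b).

Under (a), Propositions \ref{size} and \ref{gain} give $\cR_T(u)\ge\cR_T^*-\Xi_T-\Upsilon$, with $\E\Xi_T=o(s_T)$ uniformly in $u$. This proves (c). Together with (b), it also proves the last assertion.

Clearly (c) implies (d). Conversely, let $(u^T)$ be asymptotically optimal in law. Along any sequence $T\to\infty$, the variables $\cR_T(u^T)/s_T$ are tight. Indeed, \eqref{sand} controls their lower tails, and comparison with the Riccati feedback controls their upper tails. Any joint limit $(\mathsf r,\mathsf r^*)$ with $\cR_T^*/s_T$ satisfies $\E\varphi(\mathsf r)\le\E\varphi(\mathsf r^*)$ for all test functions $\varphi$. Hence $\E\mathsf r\le0$, and Proposition \ref{rigid} gives $\mathsf r=\mathsf r^*$. Thus $(\cR_T(u^T)-\cR_T^x)/s_T\to0$ in probability, and (c) follows.

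Finally, assume (B1) and suppose that (a) fails. Choose a test function with $1_{[y,\infty)}\le\varphi\le1_{[y/2,\infty)}$, and let $v^T$ be the controls of Theorem \ref{upper}(i). By Proposition \ref{heavy},
\[
\limsup_{T\to\infty}\Big(\E\varphi(\cR_T^x/s_T)-\E\varphi\big(\cR_T(v^T)/s_T\big)\Big)\ge cy^{-2}-O(y^{-r}).
\]
Since $r>2$, this is positive for large $y$. So (c) fails.
\end{proof}

The gain $\Theta$ is bounded when all $D^i$ vanish, as in \cite{wz}. It is also bounded for deterministic coefficients, since then $\Lambda=0$. In these cases the moment condition in Theorem \ref{lower}(iii) reduces to a finite-dimensional test.

\begin{prop}\label{test}
Suppose that $\Theta$ is bounded. Let $\Phi$ be the fundamental matrix of the homogeneous closed-loop system, and let $\mathcal V$ be the range of the covariance matrix of $\xi^*$. Then $\Phi_\tau\mathcal V\subset\mathcal V$ a.s., and for $q\ge2$,
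\[
\E Z^{q/2}<\infty\iff\E|\xi^*|^q<\infty\iff\E|\Phi_{k\tau}v|^q\to0\ \text{ for all }v\in\mathcal V .
\]
For $q=4$, this holds exactly when $\E(\Phi_\tau^{\otimes4})$ has spectral radius less than one on $\mathcal V^{\otimes4}$.
\end{prop}

\begin{proof}
The first equivalence follows from the standard estimate
\begin{equation}\label{mom}
\E_0Z^r\lesssim(1+|\xi^*|^2)^r,\qquad r\ge1 .
\end{equation}
The random affine map $w\mapsto X_\tau^w$ is independent of $\xi^*$ and preserves its law. It therefore a.s.\ maps the affine hull $\E\xi^*+\mathcal V$ of the support into itself. Hence $\Phi_\tau\mathcal V\subset\mathcal V$.

Suppose the third condition holds, and choose $k$ with $\E\|\Phi_{k\tau}|_{\mathcal V}\|^q<1$. For $w=\E\xi^*$, independence and Minkowski's inequality show that $X^w_{jk\tau}-w$ is bounded in $L^q$. Since $X^w_{jk\tau}\to\xi^*$ in law, $\xi^*\in L^q$.

Conversely, let $\xi^*\in L^q$, and let $\xi'$ be a copy independent of everything else. The variable $\Phi_{k\tau}(\xi^*-\xi')$ tends to zero in $L^2$. It is a difference of two variables with the law of $\xi^*$, so it also tends to zero in $L^q$. The map $E\mapsto\|E(\xi^*-\xi')\|_q$ is a norm on the linear maps from $\mathcal V$ to $\RR^n$. Equivalence of norms gives the third condition.

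The last assertion follows from $\E(\Phi_{k\tau}^{\otimes4})=(\E\Phi_\tau^{\otimes4})^k$.
\end{proof}

Suppose that $\Theta$ is bounded and $\PP(|\xi^*|>y)\asymp y^{-\kappa}$ for large $y$, as under the hypotheses of \cite{ke,go}. Then \eqref{mom} gives $\PP(Z>z)\asymp z^{-\kappa/2}$. Hence (G) holds exactly when $\kappa\ge4$, and
\[
s_T\asymp\begin{cases}T^{2/\kappa},&2<\kappa<4,\\ \sqrt{T\log T},&\kappa=4,\\ \sqrt T,&\kappa>4.\end{cases}
\]

\begin{exam}
For $\lambda>0$, consider
\[
\d X=\big(-\tfrac12X+u+1\big)\d t+X\,\d W,\qquad F=1+\lambda^2x^2+u^2 .
\]
With $\eta=2\lambda/(2\lambda+1)$, equation \eqref{sre} has the constant solution $\la P\bar x,\bar x\ra=\lambda x^2+2\eta x+\text{const}$. The Riccati feedback is $u=-\lambda X-\eta$. The stationary density of the closed-loop diffusion is proportional to
\[
x^{-2\lambda-3}e^{-2(1-\eta)/x},\qquad x>0 .
\]
So $\kappa=2+2\lambda$, and (A1)--(A4) and (B2) hold. For $\lambda\ge1$, the Riccati feedback is asymptotically optimal in law. For $\lambda<1$, no family of controls is. In that case the least excess guaranteed with probability $1-e^{-\ell}$ has order $T^{1/(1+\lambda)}\ell^{\lambda/(1+\lambda)}$ for large $\ell$ and $T/\ell$. Thus every exponent of $T$ in $(1/2,1)$ occurs.
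\end{exam}

\begin{exam}
Random periodic coefficients have the same effect with purely additive noise. Let $\tau=2$ and
\[
\d X=(A_tX+u)\d t+\d W,\qquad F=1+x^2+Ru^2 .
\]
Take $A=0$ on $[0,1)$. On $[1,2)$, take $A=\log(5/4)$ if $W_1>0$ and $A=\log(1/2)$ otherwise. Extend $A$ by the shifts.

The uncontrolled one-period multiplier has second moment $29/32$ and fourth moment $641/512$. Comparison with $u=0$ bounds the upper left entry $K_t$ of $P_t$ independently of $R$. Since $\Phi_2=\exp\int_0^2(A_t-K_t/R)\d t$, we get $\E\Phi_2^q>1$ for large $R$ and some $q\in(2,4)$. By Girsanov's theorem, $X_2^w$ has no atoms, so $\mathcal V=\RR$. Proposition \ref{test} gives $\E Z^{q/2}=\infty$.

Condition (G) would imply all moments of $Z$ of order less than two \cite{fe}, so it fails. Since (B2) holds, no family of controls is asymptotically optimal in law. For any deterministic periodic $A$, by contrast, $X^*$ is Gaussian and the Riccati feedback is asymptotically optimal in law.
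\end{exam}

\begin{rmk}
Some condition such as (B1) is needed for the implication (c)$\Rightarrow$(a). If $B$ and all $D^i$ vanish, the Riccati feedback minimizes $F$ pointwise, whatever the tail of $X^*$. The proofs also use independence over periods, so they do not cover the stationary coefficients with infinite memory allowed in \cite{gm}.
\end{rmk}

\end{document}
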